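# A direct proof of the comparison theorem for multiple and single shooting relaxations with nested enclosures

Claude

*Autonomous unpublished manuscript*

## Summary

Diedam and Sager stated that the αBB relaxation of multiple shooting gives a lower bound at least as large as that of single shooting, provided that a nesting condition holds at an optimal solution on all subgrids. With the condition imposed at an optimizer of the given problem, we prove the theorem by one inclusion, without induction or auxiliary problems. If each subgrid uses its own optimizer instead, the same inclusion gives the comparison with the intermediate state bounds omitted from single shooting. A counterexample shows that this restriction cannot be dropped.

**KEYWORDS**

convex relaxation, global optimization, multiple shooting, optimal control

## 1 | INTRODUCTION

We compare two lower bounds for the following problem.

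**Definition 1.** (Control problem)

Given $s_0\in\mathbb R^{n_x}$, $c\in\mathbb R^{n_x}_+$, and bounded boxes $\mathcal Q\subset\mathbb R^{n_q}$ and $\mathcal X(t)\subset\mathbb R^{n_x}$, consider

$$
\min_{q\in\mathcal Q}\ c^Tx(t_f)\quad\text{subject to}\quad \dot x(t)=f(x(t),q),\quad x(0)=s_0,\quad x(t)\in\mathcal X(t),\quad t\in[0,t_f].
$$

The state bounds are enforced on a grid $0=t_0<\dots<t_n=t_f$, and we write $\mathcal X_i=\mathcal X(t_i)=[\underline x_i,\bar x_i]$.

**Assumption 2.** (Regularity)

The problem is feasible, and $f$ and its first and second derivatives are Lipschitz continuous.

Single shooting treats the states as functions of $q$. Multiple shooting [1] makes their grid values $s_1,\dots,s_n$ additional variables. The αBB method [2,3] was applied to dynamic problems in [4,5], and Diedam and Sager [6] combined it with multiple shooting. Their main result [6, Theorem 16] says that, under a nesting condition [6, Assumption 15] on the grid and all its subgrids, multiple shooting gives the tighter relaxation. Their proof, the only one known to us, is an induction that deletes one node at a time and compares the resulting optimization problems. Related comparisons are announced in the abstract of the thesis [7], whose proofs we have not examined.

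The nesting condition refers to an optimal solution, and the theorem does not say whether this solution is kept or recomputed on a subgrid. We settle both readings.

- *The optimizer is kept.* The full conclusion holds (Theorem 7). Each shooting variable lies in the single shooting enclosure for its time, so the optimal control is itself feasible for the single shooting relaxation.
- *The optimizer is recomputed,* as in the induction of [6]. The conclusion holds for single shooting with the terminal bounds only, and hence whenever the intermediate bounds are redundant (Theorem 8). With general intermediate bounds it is false (Proposition 9).

The relaxations and the nesting condition are those of [6]. The last step in the proof of Theorem 7 is the feasibility check used there for one interval, and Theorem 8 streamlines the node deletion used there. Our contribution is to make that check at all nodes at once, and to give the counterexample.

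Sections 2 and 3 define the relaxations, and Section 4 contains the proofs. Section 5 gives the counterexample, Section 6 records variants, and Section 7 concludes.

## 2 | PRELIMINARIES

Inequalities between vectors are componentwise, and $\operatorname{val}$ denotes the optimal value of a problem.

For a scalar $C^2$ function $\phi$ on a box $[\underline v,\bar v]$, put $\psi(v_k)=(\bar v_k-v_k)(\underline v_k-v_k)\le0$. The αBB estimators are

$$
\phi_{cv}=\phi+\sum_k\alpha_{cv,k}\,\psi(v_k),\qquad \phi_{cc}=\phi-\sum_k\alpha_{cc,k}\,\psi(v_k).
$$

If the interval matrix $\mathcal H$ bounds the Hessian of $\phi$ on the box, the Gershgorin factors are

$$
\alpha_{cv,k}=\tfrac12\max\Big(0,\,-\underline{\mathcal H}_{kk}+\sum_{l\ne k}|\mathcal H_{kl}|\Big),\qquad
\alpha_{cc,k}=\tfrac12\max\Big(0,\,\overline{\mathcal H}_{kk}+\sum_{l\ne k}|\mathcal H_{kl}|\Big). \tag{1}
$$

Section 4 uses only that the factors are nonnegative, so that $\phi_{cv}\le\phi\le\phi_{cc}$.

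**Definition 3.** (Enclosures)

For $0\le a<b\le n$, let $x^{ab}(q,s_a)$ be the value at $t_b$ of the solution of $\dot x=f(x,q)$, $x(t_a)=s_a$. Apply the αBB estimators to each component on $\mathcal Q\times\mathcal X_a$. For $a=0$ apply them on $\mathcal Q$, since $s_0$ is constant. This defines the box

$$
\mathcal E_{ab}(q,s_a)=\big[x^{ab}_{cv}(q,s_a),\ x^{ab}_{cc}(q,s_a)\big].
$$

## 3 | CONVEX RELAXATIONS OF SHOOTING PROBLEMS

The following are the problems of [6, Definitions 9 and 11] in our notation.

### 3.1 | Single shooting

**Definition 4.** (Relaxed single shooting)

Problem $\mathrm{SS}$ is

$$
\min_{q\in\mathcal Q}\ c^Tx^{0n}_{cv}(q,s_0)\quad\text{subject to}\quad x^{0i}_{cv}(q,s_0)\le\bar x_i,\quad x^{0i}_{cc}(q,s_0)\ge\underline x_i,\quad i=1,\dots,n.
$$

Problem $\mathrm{SS}_f$ retains only the constraints with $i=n$.

### 3.2 | Multiple shooting

**Definition 5.** (Relaxed multiple shooting)

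A *subgrid* is a set $G\subseteq\{0,\dots,n\}$ that contains $0$ and $n$. Problem $\mathrm{MS}(G)$ is

$$
\min_{q\in\mathcal Q,\ s}\ c^Ts_n\quad\text{subject to}\quad s_b\in\mathcal X_b\cap\mathcal E_{ab}(q,s_a)\quad\text{for all consecutive }a<b\text{ in }G.
$$

For the full grid we write $\mathrm{MS}$.

## 4 | THEORETICAL RESULTS

**Definition 6.** (Nesting condition)

A point $(q,s)$ is *nested on* $G$ if, for any three consecutive indices $a<b<d$ of $G$,

$$
\mathcal E_{bd}(q,s_b)\subseteq\mathcal E_{ad}(q,s_a).
$$

Comparing the end points of the two boxes gives exactly the two inequalities of [6, Assumption 15]. We need them only for the first triple of each of the subgrids

$$
G_k=\{0,k,k+1,\dots,n\},\qquad k=1,\dots,n.
$$

**Theorem 7.** (Comparison theorem)

Suppose that an optimal solution of $\mathrm{MS}$ is nested on every subgrid. Then

$$
\operatorname{val}(\mathrm{MS})\ge\operatorname{val}(\mathrm{SS}).
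$$

**Proof.** Let $(q,s)$ be this solution. For $i=1,\dots,n$ we have

$$
s_i\in\mathcal E_{i-1,i}(q,s_{i-1})\subseteq\mathcal E_{0i}(q,s_0). \tag{2}
$$

The membership is a constraint of $\mathrm{MS}$. The inclusion is trivial for $i=1$, and for $i\ge2$ it is the nesting condition for the triple $0,i-1,i$ of $G_{i-1}$. Since also $s_i\in\mathcal X_i$,

$$
x^{0i}_{cv}(q,s_0)\le s_i\le\bar x_i,\qquad x^{0i}_{cc}(q,s_0)\ge s_i\ge\underline x_i .
$$

Thus $q$ is feasible for $\mathrm{SS}$, and $c\ge0$ gives $\operatorname{val}(\mathrm{SS})\le c^Tx^{0n}_{cv}(q,s_0)\le c^Ts_n=\operatorname{val}(\mathrm{MS})$. $\square$

We turn to the other reading of the hypothesis.

**Theorem 8.** (Comparison with recomputed optimizers)

Suppose that, for every subgrid $G$, an optimal solution of $\mathrm{MS}(G)$ is nested on $G$. Then

$$
\operatorname{val}(\mathrm{MS})\ge\operatorname{val}(\mathrm{SS}_f).
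$$

**Proof.** For $k<n$, a nested optimizer of $\mathrm{MS}(G_k)$ satisfies (2) with $i=k+1$. Dropping $s_k$ therefore leaves a feasible point of $\mathrm{MS}(G_{k+1})$ with the same cost. Hence

$$
\operatorname{val}(\mathrm{MS})=\operatorname{val}(\mathrm{MS}(G_1))\ge\dots\ge\operatorname{val}(\mathrm{MS}(G_n))\ge\operatorname{val}(\mathrm{SS}_f).
$$

The last step is Theorem 7 for the grid $\{t_0,t_n\}$, on which nesting is vacuous. $\square$

Suppose that the intermediate boxes $\mathcal X_i$ merely enclose the states reachable with $q\in\mathcal Q$, as in a problem without path constraints. Then $x^{0i}_{cv}\le x^{0i}\le\bar x_i$ and $x^{0i}_{cc}\ge x^{0i}\ge\underline x_i$ hold throughout $\mathcal Q$ for $i<n$. In that case $\mathrm{SS}$ and $\mathrm{SS}_f$ are the same problem, and Theorem 8 gives the full conclusion too.

The induction in [6] also ends at $\mathrm{SS}_f$, because each deleted node takes its state bounds with it. The next section shows that no other argument can recover these bounds in general.

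## 5 | A COUNTEREXAMPLE FOR RECOMPUTED OPTIMIZERS

This section is not needed for the proofs above.

**Proposition 9.** (Theorem 8 fails for $\mathrm{SS}$)

There is a problem satisfying Assumption 2, with $n=3$ and factors (1) computed from exact Hessians, such that every optimizer of every $\mathrm{MS}(G)$ is nested on $G$, but

$$
\operatorname{val}(\mathrm{MS})=-1<0=\operatorname{val}(\mathrm{SS}).
$$

**Proof.** *The problem.* Take $t_i=i$, states $x=(y,z,\tau)$, $s_0=0$, $c=(0,1,0)$, and $\mathcal Q=[-1,1]\times[-2,2]$. For $i=1,2,3$, let $\beta_i\ge0$ be smooth, with integral $1$ and compact support in $(i-1,i)$. Set

$$
\begin{aligned}
\dot y&=\beta_1(\tau)\,q_1,\\
\dot z&=\beta_1(\tau)(q_2+2q_1)-4\beta_2(\tau)\,q_1+\beta_3(\tau)(2q_1+y^2-q_1^2),\\
\dot\tau&=1 .
\end{aligned}
$$

Let $\mathcal X(t)=[-1,1]\times[0,4]\times\{t\}$ for $t<3$, and $\mathcal X(3)=[-1,1]\times[-4,4]\times\{3\}$. The control $q=0$ is feasible. Multiplying $f$ by a smooth cutoff, equal to $1$ on a sufficiently large ball, secures Assumption 2 and changes nothing below.

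*The enclosures.* Write $s_a=(y_a,z_a,\tau_a)$. The $\tau$-component of $x^{ab}$ is $\tau_a+b-a$, and integration gives the other two.

| $(a,b)$ | $y$-component | $z$-component |
|---|---|---|
| $(0,1)$ | $q_1$ | $q_2+2q_1$ |
| $(0,2)$ | $q_1$ | $q_2-2q_1$ |
| $(0,3)$ | $q_1$ | $q_2$ |
| $(1,2)$ | $y_1$ | $z_1-4q_1$ |
| $(1,3)$ | $y_1$ | $z_1-2q_1+y_1^2-q_1^2$ |
| $(2,3)$ | $y_2$ | $z_2+2q_1+y_2^2-q_1^2$ |

These formulas hold for all $\tau_a$ near $a$, because the $\beta_i$ vanish near the integers. So $\tau_a$ contributes nothing to the Hessians. Affine components are relaxed exactly, and (1) replaces the only nonlinear term, $y_a^2-q_1^2$, by the interval $[y_a^2-1,\ 1-q_1^2]$.

On any subgrid, feasibility therefore forces $s_1=(q_1,q_2+2q_1,1)$ and $s_2=(q_1,q_2-2q_1,2)$ for those nodes that are present. With $\delta=1-q_1^2$, the enclosures at feasible points satisfy

$$
\mathcal E_{12}=\mathcal E_{02},\qquad
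\mathcal E_{13}=\mathcal E_{23}=\{q_1\}\times[q_2-\delta,\,q_2+\delta]\times\{3\},\qquad
\mathcal E_{03}=\{(q_1,q_2,3)\}.
$$

Thus nesting always holds for the triples $(0,1,2)$ and $(1,2,3)$. For $(0,1,3)$ and $(0,2,3)$ it holds exactly when $|q_1|=1$.

*The optimizers.* The only state bounds that restrict $q\in\mathcal Q$ are $z_1\ge0$ and $z_2\ge0$. On a subgrid with an intermediate node, the least admissible $z_3$ is $q_2+q_1^2-1$. Minimizing first over $q_2$ and then over $q_1\in[-1,1]$ gives the following.

| $G$ | Constraint | Reduced cost | Unique optimal $q$ | Value |
|---|---|---|---|---|
| $\{0,1,2,3\}$ | $q_2\ge2\lvert q_1\rvert$ | $2\lvert q_1\rvert+q_1^2-1$ | $(0,0)$ | $-1$ |
| $\{0,1,3\}$ | $q_2\ge-2q_1$ | $(q_1-1)^2-2$ | $(1,-2)$ | $-2$ |
| $\{0,2,3\}$ | $q_2\ge2q_1$ | $(q_1+1)^2-2$ | $(-1,-2)$ | $-2$ |

Each of these optimizers is nested on its own subgrid. On $\{0,3\}$ the minimum $-2$ is attained and nesting is vacuous. Finally, $\mathrm{SS}$ minimizes $q_2$ subject to $q_2\ge2|q_1|$, so its value is $0$. $\square$

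Some formulas for the factors in [6] differ from (1) by a weight $c_j$ or by the sign of the off-diagonal sum. Neither affects the example, since its Hessians are diagonal and its only nonlinear component has weight $1$.

## 6 | EXTENSIONS

The proofs also give the following variants.

- *Fewer hypotheses.* Theorem 7 uses only the $n-1$ nontrivial inclusions in (2), all at one point. They can be checked once $\mathrm{MS}$ has been solved, without solving any subgrid problem. Convexity and the origin of the enclosures play no role.

- *Tightened boxes.* Problem $\mathrm{MS}$ may use smaller boxes $\mathcal S_i\subseteq\mathcal X_i$. If nesting holds for the enclosures built on them, the proof of Theorem 7 is unchanged. In Theorem 8 the boxes may depend on the subgrid, provided that deleting a node does not shrink the boxes at later nodes or the enclosures that start there. A monotonicity of this kind is also invoked in [6].

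- *Deleting nodes but keeping their bounds.* Add to $\mathrm{MS}(G_k)$ the constraints of $\mathrm{SS}$ for $i<k$, and suppose that each modified problem has an optimizer nested on $G_k$. Its constraint $s_k\in\mathcal X_k\cap\mathcal E_{0k}(q,s_0)$ implies the constraints of $\mathrm{SS}$ for $i=k$. The chain in the proof of Theorem 8 then holds for the modified problems and ends at $\operatorname{val}(\mathrm{SS})$.

## 7 | SUMMARY

When an optimizer of the multiple shooting relaxation is nested on all subgrids, the comparison theorem of Diedam and Sager follows directly from inclusion (2), with all state bounds retained. When nesting is assumed only at each subgrid's own optimizer, the comparison holds for single shooting with terminal bounds, and it can fail once intermediate bounds are added.

## REFERENCES

1. Bock HG, Plitt KJ. A multiple shooting algorithm for direct solution of optimal control problems. *Proceedings of the 9th IFAC World Congress.* Budapest: Pergamon Press; 1984:242-247.
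2. Androulakis IP, Maranas CD, Floudas CA. αBB: a global optimization method for general constrained nonconvex problems. *J Global Optim.* 1995;7(4):337-363.
3. Adjiman CS, Androulakis IP, Floudas CA. A global optimization method, αBB, for general twice-differentiable constrained NLPs. II. Implementation and computational results. *Comput Chem Eng.* 1998;22(9):1159-1179.
4. Esposito WR, Floudas CA. Deterministic global optimization in nonlinear optimal control problems. *J Global Optim.* 2000;17:97-126.
5. Papamichail I, Adjiman CS. A rigorous global optimization algorithm for problems with ordinary differential equations. *J Global Optim.* 2002;24(1):1-33.
6. Diedam H, Sager S. Global optimal control with the direct multiple shooting method. *Optim Control Appl Meth.* 2018;39(2):449-470.
7. Diedam H. Global optimal control using direct multiple shooting. *PhD thesis*, University of Heidelberg; 2015.
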